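# The Price of Learning to Pace from $N$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** One historical trace is known to give the worst-case optimal $\tilde O(\sqrt T)$ regret for budget pacing under time-varying distributions. A planner who knows the distributions often does far better than $\sqrt T$. *How many traces does it take to match this planner on every instance?* We answer this for $m$ resources and arbitrary menus of actions, with no smoothness or non-degeneracy assumption. With $N$ traces, our regret is within a factor $e^{O(m\log T/N)}$ of the informed planner's, up to an additive term polynomial in $m$, $N$ and $\log T$. A factor $e^{\Omega(\log T/N)}$ is unavoidable, even for one resource. Thus, for fixed $m$, $\Theta(\epsilon^{-1}\log T)$ traces are necessary and sufficient for a factor $1+\epsilon$. The worst-case loss to the optimal online policy is $\tilde\Theta(\sqrt T/N)$ for $m\log T\le N\le T^c$, where $c>0$ is a constant. These results measure regret against the fluid benchmark. For the hindsight benchmark we obtain the factor $1+\epsilon$ with $T^{o(1)}$ traces and additive loss $T^{o(1)}$.

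## 1 Introduction

An advertiser with a weekly budget faces opportunities whose volume and value change by the hour. Platforms respond by learning a spend plan from earlier weeks and tracking it with a controller. Balseiro, Kumar, Mirrokni, Sivan and Wang (2023) asked how much history this requires. For a single budget, they showed that one *trace*, meaning one sample from each of the $T$ distributions, gives $\tilde O(\sqrt T)$ regret.

**Beyond the worst case.** The rate $\sqrt T$ is optimal because some instances are hard even when the distributions are known. It therefore says little about the value of data. An informed planner has constant regret on some instances, logarithmic regret on others, and polynomial regret on others still. Existing sample-based bounds below $\sqrt T$ assume few request types or smooth densities. We instead compare the learner with the optimal informed policy, instance by instance.

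**Our model.** There are $m$ budgets. In period $t$, a menu of reward–consumption pairs is drawn independently from an unknown distribution $P_t$. These distributions need not be related. The learner has $N$ traces. We write $\mathrm{Regret}^*$ for the least regret, against the fluid benchmark, of an online policy that knows every $P_t$.

**Our results.** Theorem 2 gives an algorithm $\mathcal A$ such that, on every instance,
$$\mathrm{Regret}(\mathcal A)\le e^{Cm\log T/N}\Big(\mathrm{Regret}^*+\kappa\,(mN\log T)^C\Big).$$
Here $C$ is an absolute constant and $\kappa$ bounds the reward per unit of resource. Theorem 1 shows that a factor $e^{c\log T/N}$ is necessary. For fixed $m$, the two theorems give the following picture.

| Traces $N$ | Best possible factor over $\mathrm{Regret}^*$ |
|---|---|
| A large constant | $T^{\Theta(1/N)}$ |
| $\Theta(\log T)$ | A constant |
| From $\log T$ to $T^c$ | $1+\Theta(\log T/N)$ |

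Theorem 3 treats regret against the hindsight optimum, which can be much smaller on degenerate instances. It attains the factor $1+\epsilon$ with $(m\log T/\epsilon)^{O(\log\log T)}$ traces and an additive loss of the same form.

**Key insights.** Every instance behaves like a deterministic trace whose budget receives Gaussian shocks. A constant number of traces is enough to learn both the available trade-offs and the size of the shocks. The remaining traces serve only to estimate the spend plan. Errors in that plan act as extra shocks, and raise the variance by a factor of about $1+1/N$. We bound the effect of this increase on the optimal regret. The plan's errors are also correlated with the controller, but convexity cancels this effect to first order. This gives the rate $1/N$ in place of $1/\sqrt N$.

**Scope.** Our results concern sample complexity, and we do not bound running time. The upper bound is informative once $N$ exceeds a constant multiple of $m$, and we do not claim that its dependence on $m$ is optimal. The traces must come from the true distributions, and each menu must be seen before acting. In these two respects the algorithm of Balseiro et al. asks for less.

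**Technical contributions.** We develop a method for replaying decisions made on one trace on another (Lemma 4), and a bound on the sensitivity of optimal regret to variance (Lemma 7). For the hindsight benchmark, a bootstrapping argument shows that a near-optimal policy can announce part of its behavior in advance (Section 6). Appendix A discusses related work and the origins of our tools.

## 2 Model

**Notation.** $C$ and $c$ are positive absolute constants whose values may change. We write $\|v\|_M^2=v^\top Mv$. For a quantity indexed by periods, the subscript $J$ denotes its sum over the interval $J$. The letter $Z$, with any decoration, is a fresh standard Gaussian. Throughout, $L=10\log T$ and $\tau=T^{-10}$.

**Online allocation.** The budget is $B\in[0,T]^m$, and $T\ge3$. A request $\gamma_t$ is a compact set of actions $(r,a)\in[0,1]\times[0,1]^m$ containing $(0,0)$, where $r$ is the reward and $a$ the consumption. Following Jiang, Li and Zhang (2020), we assume that $r\le\kappa a_i$ whenever $a_i>0$, for a known $\kappa\ge1$. Dividing rewards by $\kappa$, we take $\kappa=1$ in all proofs.

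The sequence $\gamma=(\gamma_1,\dots,\gamma_T)$ has law $P=\prod_tP_t$. A policy observes $\gamma_t$, picks an action from it, and must keep total consumption within $B$. The learner first receives $N$ independent draws from $P$.

Let $V(\mathcal A)$ be the learner's expected reward, and $V^*$ the supremum over policies that know $P$. Let $\mathrm{OPT}$ be the hindsight optimum. Let $\mathrm{FLUID}$ be the best value of randomized rules that meet the budget in expectation. We set
$$\mathrm{Regret}(\mathcal A)=\mathrm{FLUID}-V(\mathcal A),\qquad \mathrm{Regret}_h(\mathcal A)=\mathbb E[\mathrm{OPT}]-V(\mathcal A).$$
The starred versions have $V^*$ in place of $V(\mathcal A)$.

**A relaxation.** A *relaxed* policy picks from $\mathrm{conv}\,\gamma_t$, may overspend, and receives the payoff $r_{[T]}-\|(a_{[T]}-B)^+\|_1$. For $\mu\in[0,1]^m$, define
$$g(\gamma_t,\mu)=\max_{(r,a)\in\gamma_t}\{r-\mu\cdot a\},\qquad D(\mu|\gamma)=\mu\cdot B+\sum_tg(\gamma_t,\mu),\qquad D(\mu)=\mathbb E\,D(\mu|\gamma).$$

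**Lemma 1.** *Any relaxed policy can be made feasible online, at an expected loss of $O(m^2\log(mT))$ on every request sequence. Moreover, $\mathrm{FLUID}=\min_{\mu\in[0,1]^m}D(\mu)$.*

The lemma also applies to the hindsight solution. Hence, from Section 4 on, all policies are relaxed, and $V$, $V^*$ and $\mathrm{OPT}$ refer to the relaxation. The minimax theorem then gives $\mathrm{OPT}=\min_\mu D(\mu|\gamma)$. By concavity, averaging the actions of several policies earns at least the average of their payoffs.

The *loss* of action $(r_t,a_t)$ at price $\mu$ is $\ell_t(\mu)=g(\gamma_t,\mu)-r_t+\mu\cdot a_t\in[0,2m]$. With $\psi(\mu,y)=\mu\cdot y+\|(-y)^+\|_1$, we have
$$D(\mu|\gamma)-\text{payoff}=\ell_{[T]}(\mu)+\psi(\mu,B-a_{[T]}).\tag{1}$$
As a function of $y$, $\psi$ is nonnegative, sublinear and 1-Lipschitz in $\ell_1$.

**Price responses.** For $p\in\Pi=[-2T,2T]^m$, let $x(\gamma_t,p)$ maximize
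$$r-p\cdot a-\frac{\|(r,a)\|^2}{2(m+1)T}$$
over $\mathrm{conv}\,\gamma_t$, and let $a(\gamma_t,p)$ be its consumption. This *response* is a Euclidean projection, so it is $(m+1)T$-Lipschitz in $p$. The maximum value $\tilde g(\gamma_t,p)$ is within $1/(2T)$ of $g(\gamma_t,p)$ and has gradient $-a(\gamma_t,p)$. A *smoothed dual* is a dual with $\tilde g$ in place of $g$. We write $S_J(p)=\sum_{t\in J}a(\gamma_t,p)$, with mean $\nu_J(p)$ and covariance $\Sigma_J(p)$.

**Conventions.** Given an accuracy $\epsilon\le1/4$, "poly" denotes a quantity bounded by $(mL/\epsilon)^{O(1)}$. Regret never exceeds $T$. We may therefore assume that $T$ is large and that every such quantity is at most $\sqrt T$, since otherwise our upper bounds are trivial. Optimal relaxed policies exist by backward induction, and we use measurable selections throughout.

## 3 Warmup: What Few Samples Must Cost

Suppose cheap items arrive first, then a random number of valuable items, and finally a few more cheap items. The planner must decide how much budget to carry past the first phase. The last phase absorbs small errors, so regret comes only from a tail event. A slightly misplaced forecast makes that event much more likely.

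**Theorem 1.** *Let $T$ be large and $N\le T^{1/5}$. For every algorithm $\mathcal A$ with $N$ traces, each of the following holds on some instance with $m=\kappa=1$ and $\mathrm{FLUID}=\mathbb E[\mathrm{OPT}]$:*

1. *$\mathrm{Regret}^*\ge T^{1/5}$ and $\mathrm{Regret}(\mathcal A)\ge e^{c\log T/N}\,\mathrm{Regret}^*$.*
2. *$V^*-V(\mathcal A)\ge c\sqrt T/N$.*

In the first case $\mathrm{Regret}^*$ is polynomially large, so a polylogarithmic additive allowance does not help the learner.

## 4 Replaying One Trace on Another

### 4.1 Transferring Decisions

Let $\mathcal F$ consist of the following functions of a request, for $p,p'\in\Pi$, $\mu\in[0,1]^m$ and unit vectors $u$:

- the loss of $x(\cdot,p)$ at $\mu$;
- $u\cdot a(\cdot,p)$;
- $u\cdot(a(\cdot,p)-a(\cdot,p'))$ and its square.

Let $h=Cm^2L$. A sequence is *typical* on an interval if, for every subinterval $J$ and every $f\in\mathcal F$, the sum $f_J=\sum_{t\in J}f(\gamma_t)$ satisfies
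$$|f_J-\mathbb E_Pf_J|\le\sqrt{h\,\mathrm{Var}_P f_J}+h.$$

**Lemma 2.** *A draw from $P$ is typical on $[T]$ with probability at least $1-\tau^2$.*

We will cut time into pieces that are small compared with what remains.

**Lemma 3.** *Let $H_t\succeq0$ have trace at most $m$, let $\eta\le1$, and let $\lambda\ge m/\eta$. Any interval splits into consecutive intervals $J_1,\dots,J_n$, with $n=O(mL/\eta)$, such that $H_{J_k}\preceq\eta\big(\lambda I+\sum_{j>k}H_{J_j}\big)$ for all $k$.*

Call an action *$\delta$-anchored at $p$* if it equals $\delta x(\gamma_t,p)+(1-\delta)x'$ for some $x'\in\mathrm{conv}\,\gamma_t$. Anchoring leaves room for small corrections. Hats denote quantities computed on a second sequence $\hat\gamma$.

**Lemma 4 (Replay).** *Suppose we are given requests $\hat\gamma$ on an interval $J$, and actions on them that are $\delta$-anchored at $p^0\in\Pi$, with $\delta\le1/2$. From these one can compute a price $p\in\Pi$ and an online rule for serving another sequence $\gamma$ on $J$, whose actions are always $\frac14$-anchored at $p$. If both sequences are typical on $J$, then*
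$$\ell_J(\mu)\le(1+\epsilon)\hat\ell_J(\mu)+\mathrm{poly}\quad\text{for all }\mu\in[0,1]^m,$$
$$\big\|(a_J-S_J(p^0))-(\hat a_J-\hat S_J(p^0))\big\|_1\le\mathrm{poly}/\delta .$$

So the only substantial difference between two traces is their spend at the anchor price.

### 4.2 Transferring Noise

Regret may be carried by rare events, so we compare laws multiplicatively. Say that $X$ is *dominated* by $Y$, written $X\lesssim_\alpha Y$, if $\mathbb Ef(X)\le e^\alpha\mathbb Ef(Y)$ for all $f$ with values in $[\tau,1]$. We use three properties.

- **(D1)** Domination survives applying the same randomized map to both sides. Parameters add under chaining, independent products and sequential composition.
- **(D2)** If $X\lesssim_\alpha Y$, then $\Pr(X\in E)\le e^\alpha(\Pr(Y\in E)+\tau)$. Also, $\mathbb EF(X)\le e^\alpha(\mathbb EF(Y)+1)$ whenever $F\ge0$ and $\mathbb EF(X)^2\le T^8$. All costs below meet this moment bound.
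- **(D3)** If $\|E\|_{\rm op}\le1/2$ and $b=\|v\|+\|E\|_F$, then $N(v,I+E)\lesssim_\alpha N(0,I)$ with $\alpha=O(b^2+b\sqrt L+\|E\|_{\rm op}L)+\tau$.

**Lemma 5.** *Let $S$ be a sum of at most $T$ independent vectors in $[0,1]^m$, with mean $\nu$ and covariance $\Sigma$. For $\sigma\ge\sqrt{mL}$, the laws of $S+\sigma Z$ and $N(\nu,\Sigma+\sigma^2I)$ dominate each other with parameter $O(m^{3/2}L^{5/2}/\sigma)$.*

**Blocks.** Set $\eta=c(\epsilon/mL)^2$, let $\sigma$ be a sufficiently large poly, and let $\lambda=2\sigma^2/\eta$. Given covariance estimates $\tilde\Sigma_t$ of trace at most $m$, apply Lemma 3 with $\eta/2$ to obtain *blocks* $J_1,\dots,J_n$. Put
$$\Gamma_k=\tilde\Sigma_{J_k}+\sigma^2I,\qquad M_k=\lambda I+\sum_{j>k}\Gamma_j,\qquad M=\sum_k\Gamma_k,\qquad \mathcal N=\prod_kN(0,\Gamma_k).$$
Then $\Gamma_k\preceq\eta M_k$. As a result, seeing the noise one block late is nearly harmless.

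**Lemma 6 (Delay).** *There is a randomized map from $(X_k)_{k\le n}$ to $(Y_k)_{k\le n}$ in which $Y_k$ uses only $X_1,\dots,X_{k-1}$. If $X\sim\mathcal N$, then $Y\lesssim_\epsilon\mathcal N$, and $\sum_k(X_k-Y_k)$ is a centered Gaussian with covariance at most $\mathrm{poly}\cdot I$.*

## 5 Pacing with an Inflated Variance

### 5.1 A Gaussian Control Problem

Fix a price $p^0\in[0,1]^m$, blocks covering $[T]$, and a reference trace $\hat\gamma$. Let $\mathcal U_k$ be the compact convex set of pairs
$$(l,u)=\big(\hat\ell_{J_k}(p^0),\ \hat a_{J_k}-\hat S_{J_k}(p^0)\big)$$
that relaxed actions on $\hat\gamma$ can produce. A *controller* picks $(l_k,u_k)\in\mathcal U_k$ after observing shocks $Y_1,\dots,Y_{k-1}$. With initial surplus $y$, its cost is
$$\Phi=\sum_kl_k+\psi\Big(p^0,\ y-\sum_kY_k-\sum_ku_k\Big).$$
Let $G_\rho(y)$ be the least expected cost when the shocks are independent with $Y_k\sim N(0,\rho^2\Gamma_k)$. Averaging controllers shows that $G_\rho$ is convex.

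**Lemma 7 (Sensitivity).** *Let $\rho\in[\frac12,2]$ and $\|y\|\le T^2$.*

1. *If $\theta=\|v\|_{M^{-1}}/\rho\le\sqrt L$, then $G_\rho(y+v)\le e^{C\theta\sqrt L}(G_\rho(y)+2)$.*
2. *If $0\le\vartheta\le c$, then $G_{(1+\vartheta)\rho}(y)\le e^{O(\vartheta mL)}(G_\rho(y)+\mathrm{poly})$.*

The exponent in the second bound does not depend on the number of blocks.

### 5.2 The Algorithm

Assume $N\ge C_0m$ for a large constant $C_0$. Set
$$\epsilon=1/N,\qquad\beta=1-\epsilon,\qquad N'=N-67,\qquad\rho=\sqrt{1+1/N'}\,/\beta.$$
Abbreviate $S_k=S_{J_k}(p^0)$, $\nu_k=\nu_{J_k}(p^0)$ and $\nu=\sum_k\nu_k$.

**Algorithm 1.**

1. Let $p^0$ minimize, over $[0,1]^m$, the average smoothed dual of 64 traces.
2. From two more traces $\gamma',\gamma''$, set $\tilde\Sigma_t=\frac12w_tw_t^\top$, where $w_t=a(\gamma'_t,p^0)-a(\gamma''_t,p^0)$. Form the blocks.
3. Take one more trace as the reference $\hat\gamma$.
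4. Let the spend plan $\bar S_k$ be the average of $S_k+\sigma Z$ over the other $N'$ traces, with fresh noise for each block and trace.
5. Choose an optimal controller for $G_\rho(\hat y)$, where $\hat y=(B-\sum_k\bar S_k)/\beta$.
6. In each block $k$, take actions on $\hat\gamma$ that realize the controller's choice $(l_k,u_k)$. Mix them with weight $\epsilon$ on the responses to $p^0$, and replay them on the real requests by Lemma 4. Then report the shock $Y_k=(S_k+\sigma Z_k-\bar S_k)/\beta$.

### 5.3 Comparing with the Informed Policy

Call the first 67 traces *good* if they are typical and, for all intervals $J$ and unit vectors $u$,
$$|u^\top(\tilde\Sigma_J-\Sigma_J(p^0))u|\le\sqrt{h\,u^\top\Sigma_J(p^0)u}+h.$$
Lemma 2, together with Bernstein's inequality over a net of $u$, shows that this has probability $1-O(\tau)$. On this event, $\Gamma_k$ equals $\Sigma_{J_k}(p^0)+\sigma^2I$ up to relative error $O(h/\sigma)$. Lemma 5 and (D3) then give
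$$(S_k+\sigma Z_k-\nu_k)_k\ \text{ and }\ \mathcal N\ \text{ dominate each other with parameter }\epsilon^2.\tag{2}$$

The next two lemmas are conditional on 67 good traces. Let $y^*=(B-\nu)/\beta$ be the surplus that an exact plan would give.

**Lemma 8.** $G_\rho(y^*)\le e^{O(mL/N)}\big(D(p^0)-V^*+\mathrm{poly}\big)$.

**Lemma 9.** $D(p^0)-V(\mathcal A)\le e^{O(mL/N)}\big(G_\rho(y^*)+\mathrm{poly}\big)$.

It remains to compare $D(p^0)$ with the fluid value.

**Lemma 10.** $\mathbb E[D(p^0)]-V^*\le2\,\mathrm{Regret}^*+\mathrm{poly}$.

### 5.4 Putting It All Together

**Theorem 2.** *There is an absolute constant $C$ such that, for every $N$, an algorithm with $N$ traces satisfies on every instance*
$$\mathrm{Regret}(\mathcal A)\le e^{Cm\log T/N}\Big(\mathrm{Regret}^*+\kappa(mN\log T)^C\Big).$$

*Proof.* If $N<C_0m$, the factor exceeds $T$ and there is nothing to prove. Otherwise use Algorithm 1. For some $\chi=O(mL/N)$, Lemmas 8 and 9 give, on the good event,
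$$V^*-V(\mathcal A)\le(e^\chi-1)(D(p^0)-V^*)+e^\chi\,\mathrm{poly}.$$
The bad event contributes $O(1)$ in expectation. Apply Lemma 10 and $2(e^\chi-1)\le e^{2\chi}-1$, and add $\mathrm{Regret}^*$ to both sides. Lemma 1 makes the policy feasible. ∎

Playing the fluid solution shows that $\mathrm{Regret}^*=O(\kappa m\sqrt T+\kappa m^2L)$. This gives the following bound, which matches Theorem 1 up to a factor $m^2\log T$.

**Corollary.** *For $m\log T\le N\le T^c$, every instance satisfies $V^*-V(\mathcal A)=O(\kappa m^2\sqrt T\log T/N)$.*

## 6 Competing with the Hindsight Optimum

Hindsight regret can be constant while fluid regret is of order $\sqrt T$. A single anchor price is then too coarse, and we must let it change.

Call a policy *$(K,\delta)$-anchored* if it divides the horizon adaptively into at most $K$ intervals, called *windows*, as follows. Before each window, it fixes the window's last period and a price in $\Pi$. All its actions in that window are $\delta$-anchored at that price. Giving such a policy weight $w$ in an average with any other policy yields a $(K,w\delta)$-anchored policy.

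### 6.1 Simulating an Anchored Policy

Let $Q$ be the product of the $T$ empirical distributions, with spend means $\hat\nu_J(p)$ and covariances $\hat\Sigma_J(p)$. Call $Q$ *$\zeta$-accurate* if two conditions hold. First, a draw from $Q$ is typical with probability at least $1-\tau$. Second, for all $J$, $p$ and unit vectors $u$, writing $\hat v=u^\top\hat\Sigma_J(p)u$,
$$|u\cdot(\nu_J(p)-\hat\nu_J(p))|\le\zeta\sqrt{\hat v+1},\qquad|u^\top\Sigma_J(p)u-\hat v|\le\zeta(\hat v+1).$$

**Lemma 11.** *If $\zeta\in[1/T,1]$ and $N\ge Ch/\zeta^2$, then $Q$ is $\zeta$-accurate with probability $1-O(\tau)$.*

Write $\mathcal R_{P'}(\pi)$ for the hindsight regret of a policy $\pi$ under the law $P'$.

**Lemma 12 (Simulation).** *There is $\Xi=\Xi(\epsilon)=\mathrm{poly}$, with $\Xi\ge m$, for which the following holds. Let $\pi$ be $(K,\delta)$-anchored with $\delta\le1/2$, and fix $k\le1/\epsilon$ window indices. Using only $\pi$ and $Q$, one can construct a policy $\pi'$ that agrees with $\pi$ before the first selected window and is $(\Xi,\frac14)$-anchored within each selected window. If $Q$ is $1/\Xi$-accurate, then*
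$$\mathcal R_{Q}(\pi')\le e^{(k+1)\epsilon}\,\mathcal R_Q(\pi)+3k\Xi/\delta.$$
*If all windows are selected, the same bound holds for $\mathcal R_P(\pi')$.*

### 6.2 Finding a Good Anchored Policy

Simulation turns a weak anchor into a strong one. Let $\Xi_0=\Xi(1/4)$.

**Lemma 13.** *Suppose $Q$ is $1/\Xi_0$-accurate. From a $(K,\delta)$-anchored $\pi$ with $\delta\le1/2$, one can construct a $(K\Xi_0,\frac1{4K})$-anchored $\pi'$ with $\mathcal R_Q(\pi')\le2\mathcal R_Q(\pi)+3\Xi_0/\delta$.*

Averaging with the optimal policy weakens the anchor but lowers the regret. Alternating the two operations roughly takes the square root of the excess regret in each round.

**Theorem 3.** *Let $\epsilon\le1/4$, let $j\ge1$ be an integer, and let $W=(m\log T/\epsilon)^{Cj}$. An algorithm with $W$ traces satisfies on every instance*
$$\mathrm{Regret}_h(\mathcal A)\le(1+\epsilon)\,\mathrm{Regret}_h^*+\kappa\,W\,T^{2^{-j}}.$$
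*For $j=\lceil\log_2\log_2T\rceil$, the last factor is at most 2.*

*Proof.* Let $K_i=\Xi_0^i$ and $K=K_j$. By Lemma 11, at an expected cost of $O(1)$ we may assume that $Q$ is accurate enough for Lemma 12 with parameters $1/4$ and $\epsilon/K$. Let $\pi^*$ be optimal for $Q$, with regret $R$. We construct $(K_i,\frac1{4K_i})$-anchored policies $\pi_i$ satisfying
$$\mathcal R_Q(\pi_i)\le4R+100K_{i+1}T^{2^{-i}}.$$

For $\pi_0$, respond to the price 0 throughout. Its regret is at most $2mT$. Given $\pi_i$, put $s=T^{2^{-i-1}}$ and average $\pi_i$, with weight $1/(4s)$, with $\pi^*$. The result has anchor weight $1/(16K_is)$ and regret at most $2R+25K_{i+1}s$. Lemma 13 yields $\pi_{i+1}$ with regret at most $4R+98K_{i+1}s$, completing the induction.

Now average $\pi_j$, with weight $\epsilon$, with $\pi^*$. Simulate all $K$ windows using Lemma 12 with parameter $\epsilon/K$. The regret under $P$ is at most
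$$e^{2\epsilon}(1+4\epsilon)R+(mL/\epsilon)^{O(j)}T^{2^{-j}}.$$
Finally, $\mathbb E[Q]=P$ as laws on sequences. Evaluating the optimal policy for $P$ under $Q$ therefore gives $\mathbb E[R]\le\mathrm{Regret}_h^*$. Rescale $\epsilon$ and apply Lemma 1. ∎

## Appendix A: Related Work

Balseiro et al. (2023) reduced the sample requirement of Jiang, Li and Zhang (2020) to one trace for a single resource, while retaining robustness to distribution shift. For many resources, Ghuge, Singla and Wang (2025) obtained a $1-\epsilon$ fraction of the optimal reward from one trace. Faw, Singla and Wang (2026) reduced the required budgets to $O(\epsilon^{-2}\log(m/\epsilon))$. For linear budgets this corresponds to $\tilde O(\sqrt T)$ regret. Our factor $1+\epsilon$ multiplies the optimal regret itself.

Smaller regret is known for structured instances. Banerjee and Freund (2020) treat a small number of request types. Xu, Shen, Glynn, Ye and Jaillet (2026) obtain $O(\log^2T)$ hindsight regret from one trace under smoothness and non-degeneracy. Feng, Jiang and Wang (2026) obtain $O(\log^3T)$ with finitely many consumption types, bounded densities and a minimum arrival probability. On their classes, these results need fewer traces than ours. Theorem 1 shows that one trace cannot match the informed policy in general. Arlotto and Gurvich (2019) and Besbes, Kanoria and Kumar (2024) show how widely the informed regret varies across distributions.

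Guo, Huang, Tang and Zhang (2021) study learning an optimal policy from the product of empirical distributions. Jin, Kesselheim, Ma and Singla (2024) show that, for a single item, $\tilde O(\epsilon^{-2})$ traces give additive welfare loss $\epsilon$ at any horizon. Our corollary addresses the corresponding question for large budgets.

Several of our tools adapt established ideas.

- Tracking a plan computed at an empirical dual price is the approach of Balseiro et al. Gaussian approximations of control problems go back at least to Harrison (1988).
- Lemma 5 combines Lindeberg's replacement method with the log-determinant potential familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011).
- Domination is a variant of the indistinguishability used in differential privacy (Dwork and Roth, 2014).
- The feedback in Lemma 4 is inspired by the self-balancing walk of Alweiss, Liu and Sawhney (2021). The halving in Lemma 1 follows Lovász, Spencer and Vesztergombi (1986).
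- Lemma 6 is related to Greenshtein's (1996) comparison of sequential experiments.
- Lemma 7 uses a matrix form of an identity for the Cesàro operator (Brown, Halmos and Shields, 1965).

## Appendix B: Missing Proofs from Sections 2 and 3

### B.1 Proof of Lemma 1

Alweiss, Liu and Sawhney (2021) prove the following. Given $n$ vectors of norm at most one in $\mathbb R^d$, fixed in advance and revealed in order, signs can be chosen online so that the signed sum has $\ell_\infty$ norm $O(\log(nd/\tau))$ with probability $1-\tau$.

Run the relaxed policy on its own fractional history. By Carathéodory's theorem, each action is within $1/T$ in $\ell_\infty$ of an average of $2^k$ points of $\gamma_t$, where $k=O(\log(mT))$. For $i=k,\dots,1$, pair the remaining $2^i$ points. Give their differences to the $i$th independent copy of the signing algorithm, and keep the point selected by each sign. No copy's inputs depend on its own randomness. Level $i$ changes the total action by $2^{-i}O(\sqrt m\log(mT))$ in $\ell_\infty$. The expected payoff thus falls by $O(m^2\log(mT))$.

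Next, discard every rounded action that does not fit. If resource $i$ causes a discard, then the action uses $i$, and the running total of all rounded actions exceeds $B_i$. Such actions together consume at most the final excess of resource $i$, plus one. Their reward is no larger. The feasible reward is therefore at least the rounded payoff minus $m$.

By the minimax theorem, $\min_\mu D(\mu)$ is the fluid value when expected overspending is allowed at unit penalty. An excess in resource $i$ can be removed by dropping all actions that use $i$ with a suitable probability. This loses no more reward than the penalty it saves. ∎

### B.2 Proof of Theorem 1

Let $n=\lfloor T/3\rfloor$ and $2\le a\le\sqrt{\log T}$. Put
$$v=\frac{a^2}N,\qquad x_0=\frac18\max\Big\{\frac1{\sqrt N},\frac aN\Big\},\qquad q_\pm=\frac12\pm\frac{x_0}{2\sqrt n},\qquad s^2=nq_+q_-,\qquad w=\lceil as\rceil.$$
The budget is $n$, and all items have size one. First come $n$ items of value $\frac12$. In each of the next $n$ periods, an item of value 1 arrives with probability $q\in\{q_-,q_+\}$. Then come $2w$ items of value $\frac12$, and the remaining periods are empty.

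If $X\sim\mathrm{Bin}(n,q)$ counts the valuable items, then $\mathrm{OPT}=(n+X)/2$, whose mean is $\mathrm{FLUID}$. A policy that leaves budget $b$ after the first phase has regret at least $\frac12(|X-(b-w)|-w)^+$. Accepting all later items that fit attains this bound.

The Wasserstein distance between $X$ and $N(nq,s^2)$ is $O(1)$, by the $L^1$ Berry–Esseen theorem. So the expectation of the bound is $sH((b-w-nq)/s)\pm O(1)$, where
$$H(x)=\tfrac12\mathbb E(|Z+x|-a)^+=\tfrac12e^{-x^2/2}\,\mathbb E\big[(|Z|-a)^+\cosh(xZ)\big]\ge H(0)\,e^{-x^2/2}\cosh(ax).$$
The function $H$ is even and convex. Hence $\mathrm{Regret}^*=R_0\pm O(1)$, where $R_0=sH(0)=\Theta(\sqrt T\,e^{-a^2/2}/a^2)$.

The learner chooses $b$ from the traces alone. Their two possible laws have KL divergence at most
$$\frac{Nn(q_+-q_-)^2}{q_+q_-}\le5Nx_0^2=\tfrac5{64}\max\{1,v\}=:d.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-d}$. So for one value of $q$, with probability at least $\frac14e^{-d}$, the number $b-w$ lies on the wrong side of $n/2$. In that case $|b-w-nq|\ge x_0s$.

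Let $t=ax_0=\frac18\max\{\sqrt v,v\}$. Since $x_0^2/2\le\min\{t^2/8,t/16\}$, we have
$$e^{-x_0^2/2}\cosh t-1\ge c\min\{t^2,1\}\,e^{15t/16}.$$
Therefore
$$\mathrm{Regret}(\mathcal A)+O(1)\ge R_0\big(1+c\min\{v,1\}e^{5v/128}\big)\ge R_0e^{cv}.$$
Taking $a=2$ gives the second claim. Taking $a^2=\frac12\log T$ gives $R_0=\Theta(T^{1/4}/\log T)$ and $vR_0\to\infty$. Decreasing $c$ then absorbs the $O(1)$ terms and gives the first claim. ∎

## Appendix C: Missing Proofs from Section 4

### C.1 Proofs of Lemmas 2 and 3

The functions in $\mathcal F$ are bounded by $2m$. They are $T^{O(1)}$-Lipschitz in $O(m)$ parameters, each of range $O(T)$. So $\mathcal F$ has a sup-norm $T^{-3}$-net of size $e^{O(mL)}$. Bernstein's inequality and a union bound over the net and all intervals give deviations $O(\sqrt{mL\,\mathrm{Var}f_J}+m^2L)$ with probability $1-\tau^2$. This proves Lemma 2.

For Lemma 3, build the intervals from right to left, making each as long as possible. A single period always qualifies, since $H_t\preceq mI\preceq\eta\lambda I$. By maximality, adding two consecutive intervals multiplies the determinant of $\lambda I$ plus the suffix sum by at least $1+\eta$. The total growth is at most $(1+T)^m$. ∎

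### C.2 Proof of Lemma 4

**Choosing the price.** Write the given actions as $\delta x(\hat\gamma_t,p^0)+(1-\delta)x'_t$, and let $(r',a')=\sum_{t\in J}x'_t$. Let $p$ minimize $p\cdot a'+\sum_{t\in J}\tilde g(\hat\gamma_t,p)$ over $\Pi$. Let $(r^p,a^p)$ be the total response to $p$ on $\hat\gamma$.

By definition of the response, $r^p-p\cdot a^p\ge r'-p\cdot a'-\frac12$. First-order optimality gives $(q-p)\cdot(a'-a^p)\ge0$ for $q\in\Pi$. Hence
$$r^p-q\cdot a^p\ge r'-q\cdot a'-\tfrac12\qquad\text{for all }q\in\Pi.\tag{3}$$
Taking $q=\mu$ shows that the responses have loss at most that of $x'$ plus $\frac12$. Taking $q=2T\,\mathrm{sign}(a^p-a')$ shows that $\|a^p-a'\|_1\le1$.

**Using typicality.** A nonnegative $f\in\mathcal F$ has $\mathrm{Var}f_{J'}\le2m\,\mathbb Ef_{J'}$ on each subinterval $J'$. For any $\epsilon'\le1$, its sums on two typical sequences therefore agree up to a factor $1+\epsilon'$ and an additive $O(mh/\epsilon')$.

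Let $d_t=a(\gamma_t,p)-a(\gamma_t,p^0)$ and $H_t=d_td_t^\top$. Apply this comparison to $(u\cdot d_t)^2$, and typicality to $u\cdot d_t$. With $h'=Cmh$, every subinterval satisfies
$$H_{J'}\preceq2\hat H_{J'}+h'I,\qquad\hat H_{J'}\preceq2H_{J'}+h'I,\qquad\|d_{J'}-\hat d_{J'}\|^2_{(\hat H_{J'}+h'I)^{-1}}\le h'.\tag{4}$$

**The rule.** Split $J$ into $n=O(mL)$ pieces by Lemma 3, applied to $\hat H_t$ with parameters $1/8$ and $\lambda'=(U/\delta)^2$, where $U$ is a large poly. Let the subscript $k$ denote a sum over piece $k$. Define
$$\Lambda_k=(\lambda'+(k-1)h')I+\sum_{j\ge k}\hat H_j,\qquad e_k=\sum_{t\text{ before piece }k}\big((1+s_t)d_t-\hat d_t\big).$$
In piece $k$, let $s_t$ be $-2d_t^\top\Lambda_k^{-1}e_k$, clipped to $[-\epsilon\delta/4,\epsilon\delta/4]$. Put weight $(1-\delta)(1+s_t)$ on $x(\gamma_t,p)$ and the rest on $x(\gamma_t,p^0)$. This weight lies in $[\frac14,1]$, so the action is $\frac14$-anchored at $p$.

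**Loss.** The two weights are at most $1+\epsilon/4$ times $1-\delta$ and $\delta$, respectively. Compare the losses of both responses across the two sequences with $\epsilon'=\epsilon/2$, and apply (3). This gives the first claim.

**Consumption.** By (4) and the choice of pieces,
$$2H_k\preceq\Lambda_k,\qquad\Lambda_k-2H_k\preceq\Lambda_{k+1},\qquad\hat H_k+h'I\preceq\Lambda_{k+1}.$$
Without clipping, $e_{k+1}=F_ke_k+d_k-\hat d_k$, where $F_k=I-2H_k\Lambda_k^{-1}$. Moreover,
$$F_k\Lambda_kF_k^\top=\Lambda_k-4H_k+4H_k\Lambda_k^{-1}H_k\preceq\Lambda_k-2H_k\preceq\Lambda_{k+1}.$$
Thus $\|e_{k+1}\|_{\Lambda_{k+1}^{-1}}\le\|e_k\|_{\Lambda_k^{-1}}+\sqrt{h'}$. By induction these norms are at most $n\sqrt{h'}$, and clipping never occurs because $2n\sqrt{mh'/\lambda'}\le\epsilon\delta/4$. It follows that $\|e_{n+1}\|_1\le\mathrm{poly}/\delta$.

Finally, $a_J-S_J(p^0)=(1-\delta)(\hat d_J+e_{n+1})$, while $\hat a_J-\hat S_J(p^0)=(1-\delta)(\hat d_J+a'-a^p)$. This gives the second claim. ∎

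### C.3 Proofs of (D1)–(D3)

Conditional expectations of a $[\tau,1]$-valued function remain in $[\tau,1]$. Replacing one step at a time, starting from the last, gives (D1).

For (D2), use $f=\max\{\mathbf 1_E,\tau\}$, and then $F/T^9$ clipped to $[\tau,1]$. The part of $F$ above $T^9$ has mean at most $1/T$.

For (D3), the log-likelihood ratio at $v+(I+E)^{1/2}Z$ equals
$$\tfrac12\|v\|^2+v^\top(I+E)^{1/2}Z+\tfrac12(Z^\top EZ-\mathrm{tr}E)+\tfrac12(\mathrm{tr}E-\log\det(I+E)).$$
The last term is $O(\|E\|_F^2)$. By Gaussian tails and the Hanson–Wright inequality, the middle terms are $O(b\sqrt L+\|E\|_{\rm op}L)$ except with probability $\tau^2$. The exception contributes at most $\tau^2\le\tau\,\mathbb Ef(Z)$. ∎

### C.4 Proof of Lemma 5

Let $f$ take values in $[\tau,1]$, and let $F(x)=\mathbb Ef(x+A^{1/2}Z)$ with $A\succeq\sigma^2I$. Write $|v|=\|v\|_{A^{-1}}$. Gaussian integration by parts gives
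$$\partial_v^kF(x)=|v|^k\,\mathbb E[f(x+A^{1/2}Z)\,\mathrm{He}_k(\xi)],$$
where $\mathrm{He}_k$ is the Hermite polynomial and $\xi$ is a standard normal coordinate of $Z$. For $k\le3$, the event $|\xi|>2\sqrt L$ contributes $O(\tau)=O(F(x))$ to this expectation. Therefore
$$|\partial_v^kF(x)|\le C(\sqrt L|v|)^kF(x),\qquad e^{-C\sqrt L|v|}\le\frac{F(x+v)}{F(x)}\le e^{C\sqrt L|v|}.\tag{5}$$

Replace the centered summands $\xi_t$, one at a time, by Gaussians $\xi'_t$ with the same covariance $\Sigma_t$. At step $t$, use $A_t=\sigma^2I+\sum_{i<t}\Sigma_i$, and put $s_t=\mathrm{tr}(A_t^{-1}\Sigma_t)\le m/\sigma^2\le1/L$.

Both $\xi_t$ and $\xi_t'$ satisfy $\mathbb E[|\cdot|^3e^{C\sqrt L|\cdot|}]=O(s_t\sqrt m/\sigma)$. For $\xi_t$ this follows from $|\xi_t|\le\sqrt m/\sigma$, and for $\xi_t'$ from Gaussian moments. Taylor's theorem and (5) give
$$|\mathbb EF(x+\xi_t)-\mathbb EF(x+\xi'_t)|\le CL^{3/2}s_t\sqrt m\,F(x)/\sigma.$$
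By (5) and Jensen's inequality, both expectations are at least $cF(x)$. So each is at most $1+O(L^{3/2}s_t\sqrt m/\sigma)$ times the other. To finish, note that $\sum_ts_t\le2\log\det(I+\Sigma/\sigma^2)=O(mL)$. ∎

### C.5 Proof of Lemma 6

Draw $R_0\sim N(0,\eta M_0)$. At step $k$, consider independent centered Gaussians with covariances $(1+\eta)\Gamma_k$ and $\eta M_k-\Gamma_k$. Their sum has covariance $\eta M_{k-1}$. Draw $(Y_k,R'_k)$ from their conditional law given that the sum equals $R_{k-1}$. After observing $X_k$, set
$$X'_k=X_k-\Gamma_kM_0^{-1}R_0,\qquad R_k=R'_k+X'_k.$$

Consider the ideal experiment in which $X'\sim\mathcal N$ is independent of $R_0$. By induction, $Y_1,\dots,Y_k,R_k$ are then independent, with $Y_k\sim N(0,(1+\eta)\Gamma_k)$ and $R_k\sim N(0,\eta M_k)$.

In standardized coordinates, the actual $(R_0,X')$ is obtained from the ideal one by a map $I+E$, where
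$$\|E\|_F^2=\eta\sum_k\mathrm{tr}(M_0^{-1}\Gamma_k)\le\eta m.$$
The ideal $Y$ differs from $\mathcal N$ by a covariance change of Frobenius norm $\eta\sqrt{nm}=O(m\sqrt{\eta L})$. Two uses of (D3) give $Y\lesssim_\alpha\mathcal N$ with $\alpha=O(mL\sqrt\eta)+2\tau\le\epsilon$.

Summing the updates gives $\sum_k(X_k-Y_k)=R_n-\lambda M_0^{-1}R_0$. In the ideal experiment, each term on the right has covariance at most $\eta\lambda I$. By (D2), the actual difference has norm at most poly with probability at least $\frac12$. It is a centered Gaussian, because every step is linear with Gaussian noise. Its covariance is therefore at most $\mathrm{poly}\cdot I$. ∎

## Appendix D: Missing Proofs from Section 5

### D.1 Proof of Lemma 7

For the first part, use the optimal controller for $y$, and report the shocks $Y_k-\Gamma_kM^{-1}v$ to it. The cost it computes equals the cost at surplus $y+v$. The standardized shift has norm $\theta$, so (D2) and (D3) apply.

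For the second part, let $\xi_k=\Gamma_k^{-1/2}Y_k/((1+\vartheta)\rho)$ be the standardized shocks. We spread the excess part of each shock over the later blocks. Put $\Gamma_{n+1}=\lambda I$, and define a block matrix $\bar K$ by
$$\bar K_{kj}=\Gamma_k^{1/2}M_j^{-1}\Gamma_j^{1/2}\qquad(1\le j<k\le n+1),$$
with all other blocks zero. Let $K$ consist of its first $n$ block rows. Since $\sum_{k=j+1}^{n+1}\Gamma_k=M_j$, multiplying out gives
$$\bar K^\top\bar K=K+K^\top+\mathrm{diag}\big(\Gamma_j^{1/2}M_j^{-1}\Gamma_j^{1/2}\big).$$
Hence $\|\bar K\|_{\rm op}^2\le2\|\bar K\|_{\rm op}+1$, so $\|\bar K\|_{\rm op}\le3$. Taking traces,
$$\|\bar K\|_F^2=\sum_j\mathrm{tr}(M_j^{-1}\Gamma_j)\le2\log\det(M_0/\lambda)=O(mL).$$

Report $Y'_k=\rho\,\Gamma_k^{1/2}((I+\vartheta K)\xi)_k$ to the optimal controller for $G_\rho(y)$. This can be done online. The standardized covariance changes by $O(\vartheta)$ in operator norm and by $O(\vartheta\sqrt{mL})$ in Frobenius norm. By (D3), $Y'$ is dominated by the intended law with parameter $O(\vartheta mL)+\tau$.

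Also, $\sum_k(Y_k-Y'_k)=\rho\vartheta\sqrt\lambda\,(\bar K\xi)_{n+1}$, whose expected norm is poly. The claim follows from (D2) and the Lipschitz property of $\psi$. ∎

### D.2 Proof of Lemma 8

We first show that
$$G_\beta(\beta(B-\nu))\le e^{O(\epsilon)}\big(D(p^0)-V^*+\mathrm{poly}\big).\tag{6}$$
Given shocks $Y_k$, apply Lemma 6 to $Y/\beta$, and call the output $Y'$. Before block $k$, draw requests for that block from $P$, conditioned on $S_k+\sigma Z_k-\nu_k=Y'_k$. By (2) and (D1), these requests and the $Z_k$ are dominated by their unconditioned law with parameter $O(\epsilon)$. In particular, the requests are typical with probability $1-O(\tau)$.

Run the optimal policy for $P$ on these requests, with losses $\ell_t$ and consumptions $a_t$. Mix its actions with weight $\epsilon$ on the responses to $p^0$. Replay them on the reference trace, using Lemma 4 with the roles of the two sequences exchanged. This gives $(l_k,u_k)\in\mathcal U_k$. If the requests are typical, then
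$$l_k\le(1+\epsilon)\ell_{J_k}(p^0)+\mathrm{poly},\qquad\|u_k-\beta(a_{J_k}-S_k)\|_1\le\mathrm{poly}.$$
Thus, with probability $1-O(\tau)$, the final surplus is within poly of $\beta(B-a_{[T]})$. The exceptional event contributes $O(1)$, by Cauchy–Schwarz. Identity (1) and (D2) give (6).

Next, let $S^0$ be the average total spend at $p^0$ on the first 64 traces. We have
$$y^*=\beta(B-\nu)+(\beta^{-1}-\beta)(B-S^0)+(\beta^{-1}-\beta)(S^0-\nu).$$
First-order optimality says that $p^0$ minimizes $\mu\cdot(B-S^0)$ over $[0,1]^m$. Equivalently, $\psi(p^0,B-S^0)=0$. By sublinearity, the second term cannot increase $G_\beta$.

Typicality gives $\|S^0-\nu\|_{M^{-1}}=O(\sqrt h)=O(m\sqrt L)$. By the first part of Lemma 7, the third term costs a factor $e^{O(mL/N)}$. Since $\rho/\beta=1+O(1/N)$, the second part of Lemma 7 completes the proof. ∎

### D.3 Proof of Lemma 9

**Reduction to Gaussians.** With probability $1-O(\tau)$, Lemma 4 bounds the real loss at $p^0$ by $(1+\epsilon)\sum_kl_k+\mathrm{poly}$. It also places $B-a_{[T]}$ within poly of $\beta(\hat y-\sum_kY_k-\sum_ku_k)$. The right side of (1) is always at most $3mT$. Hence
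$$D(p^0)-V(\mathcal A)\le(1+\epsilon)\,\mathbb E\min\{\Phi,3mT\}+\mathrm{poly}.$$
Apply (2) to the real sequence and to the $N'$ plan traces. At the cost of a factor $e^\epsilon$, we may assume that $S_k+\sigma Z_k\sim N(\nu_k,\Gamma_k)$ and $\bar S_k\sim N(\nu_k,\Gamma_k/N')$, all independent.

Let $z=\hat y-y^*$ and $\theta=\|z\|_{M^{-1}}/\rho$. Then $(N'+1)\theta^2$ is chi-squared with $m$ degrees of freedom. The event $\theta>\sqrt L$ has probability at most $\tau$, so it contributes $O(1)$.

Fix any other $z$. This fixes the controller. Let $F(v)$ be its expected cost at surplus $\hat y$ under independent shocks $N(\Gamma_kM^{-1}v,\rho^2\Gamma_k)$.

Given $z$, the actual shocks have means $\Gamma_kM^{-1}z$. Their standardized covariance is $I-E/(N'+1)$, where $E$ is a projection of rank $m$. Comparing densities, their expected cost is at most $(1+1/N')^{m/2}F(z)$.

**Cancelling the first-order term.** A controller can add a known drift to its own observations, so $F(v)\ge G_\rho(\hat y-v)$. Convexity then gives
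$$F(-z)\ge G_\rho(y^*+2z)\ge2G_\rho(\hat y)-G_\rho(y^*).\tag{7}$$
The likelihood ratios of the drifts $\pm z$ against zero drift are $e^{\pm\theta\xi-\theta^2/2}$, where $\xi$ is standard normal under zero drift. Let $s=C\theta\sqrt L$, with $C$ at least the constant of Lemma 7. Split on $|\xi|\le C\sqrt L$, and use Cauchy–Schwarz on the complement. This gives
$$F(z)+F(-z)\le2\,\mathbb E_0[\Phi\cosh(\theta\xi)]\le2G_\rho(\hat y)\cosh s+1.\tag{8}$$
Subtract (7) from (8), and apply the first part of Lemma 7:
$$F(z)\le G_\rho(y^*)+2(\cosh s-1)\,e^s\,(G_\rho(y^*)+2)+1\le(G_\rho(y^*)+2)\cosh4s.$$
The last step uses $2e^s(\cosh s-1)=(e^s-1)^2\le\cosh4s-1$.

For $Z\in\mathbb R^m$, we have $\mathbb E\|Z\|^{2k}\le m^k(2k-1)!!$, and so $\mathbb E\cosh(b\|Z\|)\le e^{mb^2/2}$. Therefore $\mathbb E\cosh4s\le e^{O(mL/N)}$. ∎

### D.4 Proof of Lemma 10

Let $p^*$ minimize the smoothed population dual over $[0,1]^m$. Put $\bar y=B-\nu_{[T]}(p^*)$ and $X=S_{[T]}(p^*)-\nu_{[T]}(p^*)$. Let $\ell(\mu)$ be the total loss of the responses to $p^*$. Up to an error of $\frac12$,
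$$D(\mu|\gamma)-D(p^*|\gamma)=\ell(\mu)+(\mu-p^*)\cdot(\bar y-X).$$
Define $e(\mu)=\mathbb E\ell(\mu)+(\mu-p^*)\cdot\bar y$. Both terms are nonnegative, the second by first-order optimality. Also $|D(\mu)-\mathrm{FLUID}-e(\mu)|\le1$. On a typical trace, for all $\mu$,
$$\tfrac12e(\mu)-\mathrm{poly}\le D(\mu|\gamma)-D(p^*|\gamma)+(\mu-p^*)\cdot X\le2e(\mu)+\mathrm{poly}.\tag{9}$$

Let $\phi(x)=\max_\mu\{(\mu-p^*)\cdot x-e(\mu)\}$. This function is at least $-\frac12$ and is 1-Lipschitz in $\ell_1$. Let $\bar X$ be the average of $X$ over the 64 traces.

Averaging the left inequality of (9) at $\mu=p^0$, and using the optimality of $p^0$, gives $e(p^0)\le2(p^0-p^*)\cdot\bar X+\mathrm{poly}$. Hence $e(p^0)\le\phi(4\bar X)+\mathrm{poly}$. The right inequality gives $2\phi(X/2)\le D(p^*|\gamma)-\mathrm{OPT}+\mathrm{poly}$.

The vectors $4\bar X$ and $X/2$ have the same covariance. Add $\sigma Z$ to each copy of $X$, which changes the expectations of $\phi$ by poly. Lemma 5, used in both directions, gives $\mathbb E\phi(4\bar X)\le2\mathbb E\phi(X/2)+\mathrm{poly}$. Atypical traces contribute $O(1)$. Thus
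$$\mathbb E D(p^0)-\mathrm{FLUID}\le\mathrm{FLUID}-\mathbb E[\mathrm{OPT}]+\mathrm{poly}\le\mathrm{Regret}^*+\mathrm{poly}.$$
Adding $\mathrm{FLUID}-V^*$ proves the lemma. ∎

## Appendix E: Missing Proofs from Section 6

### E.1 Proof of Lemma 11

Since $\mathbb E[Q]=P$, Lemma 2 and Markov's inequality give the first condition with probability $1-\tau$.

Fix $J$, $p$ and $u$, and let $v=u^\top\Sigma_J(p)u$. In each period, the empirical variance is $1-1/N$ times a U-statistic of order two with kernel in $[0,m]$. Hoeffding (1963) represents such a statistic as an average of means of $\lfloor N/2\rfloor$ independent terms. Bernstein's bound therefore applies to it, as it does to the empirical mean. We obtain
$$|u\cdot(\nu_J(p)-\hat\nu_J(p))|+|v-\hat v|\le C\big(\sqrt{hv/N}+h/N\big)+v/N,$$
where the term $v/N$ is needed only for the variance. The bounds hold simultaneously over all intervals and the net of C.1 with probability $1-\tau$. They imply the second condition. ∎

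### E.2 Proof of Lemma 12

Outside the selected windows, give $\pi$ the real requests and copy its actions. In a selected window with anchor $p^0$, form blocks using $\tilde\Sigma_t=\hat\Sigma_t(p^0)$. Measure all spends at $p^0$, and let the subscript $i$ denote a sum over block $i$.

Apply Lemma 6 to $X_i=S_i+\sigma Z_i-\hat\nu_i$, obtaining $Y$. Before block $i$, draw virtual requests $\hat\gamma$ for it from $Q$, conditioned on $\hat S_i+\sigma\hat Z_i-\hat\nu_i=Y_i$. Give them to $\pi$, and replay its actions on the real block by Lemma 4. Each block's end and price are fixed before its real requests arrive. So the construction is anchored as claimed.

Condition on the history before the window. Whether the real law is $P$ or $Q$, accuracy, Lemma 5 and (D3) give $X\lesssim_\epsilon\mathcal N$. By Lemmas 6 and 5, $(\hat\gamma,\hat Z)$ is then dominated by its unconditioned law under $Q$, with parameter $3\epsilon$. Running the construction with $\epsilon/3$ reduces this parameter to $\epsilon$.

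By (D2), with probability $1-O(\tau)$ both sequences are typical on the window, and $\sum_i(X_i-Y_i)$, $\sum_iZ_i$ and $\sum_i\hat Z_i$ all have norm at most poly. In that case $\|\sum_i(S_i-\hat S_i)\|_1\le\mathrm{poly}$. Summing Lemma 4 over the blocks of the window $I$ gives
$$\ell_I(\mu)\le(1+\epsilon)\hat\ell_I(\mu)+\Xi\quad\text{for all }\mu,\qquad\|a_I-\hat a_I\|_1\le\Xi/\delta.$$

Hindsight regret is the minimum of (1) over $\mu$. Evaluate the real expression at a minimizer for the sequence given to $\pi$. The real regret is then at most $1+\epsilon$ times the regret of $\pi$ on that sequence, plus $k\Xi(1+1/\delta)$.

In both cases of the lemma, any requests outside the selected windows have law $Q$. By sequential composition, the sequence given to $\pi$, jointly with the random seed of $\pi$, is dominated by its law under $Q$ with parameter $k\epsilon$. Apply (D2). The failure events contribute $O(1)$, which is absorbed by enlarging $\Xi$. ∎

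### E.3 Proof of Lemma 13

For each $i\le K$, let $\pi^{(i)}$ simulate only window $i$, using Lemma 12 with $\epsilon=1/4$. Use the same random seed for $\pi$ in all of them. Each has regret at most $2\mathcal R_Q(\pi)+3\Xi_0/\delta$, and so does their average $\pi'$.

Run $\pi$ itself on the real requests. The policy $\pi^{(i)}$ agrees with it until window $i$ begins, so they have the same window $i$. There, $\pi^{(i)}$ announces at most $\Xi_0$ blocks, is $\frac14$-anchored on each, and has weight $1/K$ in $\pi'$. These blocks cover the horizon, so $\pi'$ is $(K\Xi_0,\frac1{4K})$-anchored. ∎
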